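# The Projection Complexity of Generative Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact projections onto the range of a generative model are needed to compute a principal component from a warm start. Liu, Liu, Ghosh, Han and Scarlett showed that logarithmically many suffice when the initial overlap $\nu$ exceeds twice the ratio $\gamma$ of the second eigenvalue to the first. We prove a lower bound for all algorithms and match it, including its leading constants. With $m\ll\sqrt n$ samples in dimension $n$, reaching error $\epsilon$ takes
$$\frac{\big((1-\gamma)^{-1/2}-1\big)^2}{\nu^2}+\frac{\log(1/\epsilon)}{\log\frac{2-\gamma}{\gamma}}+O(\nu^{-4/3})$$
projections in the worst case. In particular, the square-root acceleration of the Lanczos method is impossible. Acceleration returns in discrete steps as $m$ grows: between $n^{1-1/q}$ and $n^{1-1/(q+1)}$, both constants are determined by the Chebyshev polynomial of degree $q$. The matching algorithm is a projected power method that feeds back its projection residuals.

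## I. Introduction

Principal component analysis (PCA) estimates the leading eigenvector $\bar x$ of a covariance matrix $\bar V\in\mathbb R^{n\times n}$ from $m$ samples. When $m\ll n$, this requires prior information. In generative PCA [1], $\bar x$ lies in the range of an $L$-Lipschitz map $G$ from a $k$-dimensional ball of radius $r$ to the unit sphere.

The projected power method (PPower) of [1] iterates $w^{(t+1)}=\mathcal P_G(Vw^{(t)})$, where $V$ estimates $\bar V$ and $\mathcal P_G$ is the projection onto $\mathrm{Range}(G)$. Suppose the initial overlap exceeds $2\gamma$ by a constant, which forces $\gamma<1/2$. Then PPower contracts locally by a factor of about $2\gamma$ per step. It reaches error $O(\sqrt{H/m})$ in $O(\log(m/H))$ steps, where $H=k\log(nLr)$ [1, Lemma 2 and Theorem 2].

Each projection is a nonconvex optimization over the latent space, so the number of projections is a natural measure of cost. We determine how far it can be reduced.

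### A. Related Work

**Projected power methods.** Liu, Li and Chen [2] extend [1] to generalized eigenvalue problems, under conditions on both the spectrum and the initial overlap. Wang, Lou and Pananjady [3] prove local convergence for unions of subspaces accessed through a projection oracle, given a sufficiently strong spike. For sparse PCA, general covariances and small overlaps are handled in [4], [5] by enlarging the support, which a fixed projection oracle does not permit. These works give upper bounds on iteration counts. We know of no published lower bound on the number of projections needed from a warm start.

**Oracle lower bounds.** On the sphere, projection is linear optimization. For this oracle, lower bounds for convex minimization appear in [6], [7]. Matrix-vector lower bounds for PCA [8] hide the matrix, whereas our algorithms see all the data. Our construction follows the tradition of resisting oracles [9] and their randomly rotated versions [10].

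**Polynomials of a covariance matrix.** Chebyshev acceleration is classical [11]. Sample sizes $n^{1-1/q}$ arise in Kong and Valiant's estimators of polynomial functionals of a covariance [12].

### B. Contributions

- We prove a lower bound on the number of projections for all randomized algorithms with unlimited computation and free evaluations of $G$ (Theorem 1).
- We give a method that attains both its leading constant in $\nu$ and its contraction factor, for every $\gamma<1$ (Theorem 2).
- We deduce that the optimal contraction factor jumps at $m=n^{1/2},n^{2/3},n^{3/4},\dots$, and that the logarithmic iteration count of [1] cannot be improved in order (Corollary 1).

### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $z_+=\max\{z,0\}$, and $\mathsf T_q$ for the Chebyshev polynomial of the first kind. For $\gamma\in(0,1)$ and an integer $q\ge1$, set
$$\theta=\mathsf T_q\Big(\frac2\gamma-1\Big),\qquad \rho=\frac1\theta,\qquad c=\sqrt{\frac{\theta+1}{\theta-1}},\qquad N_\nu=\frac{(c-1)^2}{\nu^2}.\tag{1}$$
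For $q=1$, this gives $\rho=\gamma/(2-\gamma)$ and $c=(1-\gamma)^{-1/2}$. The constants $C,c_0,c_1>0$ depend only on $\gamma$, $q$ and, where it appears, $\tau$. The value of $C$ may change between occurrences. The symbols $O_P$ and $o_P$ denote stochastic orders as $n\to\infty$.

## II. Problem Setup

An *instance* consists of the following.

- An $L$-Lipschitz map $G:B_2^k(r)\to\mathcal S^{n-1}$, with $Lr\ge20$.
- A covariance $\bar V$ with a unit eigenvector $\bar x\in\mathrm{Range}(G)$ of eigenvalue $1$, and all other eigenvalues in $[0,\gamma]$.
- A warm start $w^{(0)}\in\mathrm{Range}(G)$ with $\bar x^Tw^{(0)}\ge\nu$.
- A projection oracle. Given $y\in\mathbb R^n$, it returns a nearest point $\mathcal P_G(y)$ of $\mathrm{Range}(G)$ and a latent preimage. The rule for breaking ties is part of the instance.

An *algorithm* knows the numerical parameters and receives $w^{(0)}$ and $m$ independent samples from $\mathcal N(0,\bar V)$. It may use randomness and unlimited computation. It accesses $G$ through projection queries, which we count, and up to $(Lr)^{k/4}$ evaluations, which are free. It outputs a unit vector $\hat v$, whose *error* is $\min\{\|\hat v-\bar x\|,\|\hat v+\bar x\|\}$.

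**Remark 1.** PPower itself needs $\gamma<1/2$. Take $V=\bar V=\mathrm{diag}(1,\gamma,0,\dots,0)$, $\bar x=e_1$ and $w=\nu e_1+\sqrt{1-\nu^2}\,e_2$ with $0<\nu<1$. Let the range consist of the quarter circles from $e_3$ to $\bar x$ and to $w$. If $\nu<\gamma/(1-\gamma)$, then $w^TVw=\nu^2+\gamma(1-\nu^2)>\nu=\bar x^TVw$, so $w$ is a fixed point.

The following method attains our lower bound. Its input matrix $B$ is specified in Section III.

> **Algorithm 1 (projected power method with feedback).** Put $A=(I-B)/(1+\rho)$.
>
> *Subroutine* $\mathrm{Boost}(e,M)$: for $t=1,\dots,M$, compute
> $$u_t=\mathcal P_G\Big(\sqrt M\,(I-cA)e-(c-1)A\sum_{s=1}^{t-1}u_s\Big),$$
> and return $\frac1M\sum_{t=1}^M u_t$.
>
> **Step 1.** Let $e=\mathrm{Boost}(\mathrm{Boost}(w^{(0)},M_1),M_2)$, where $M_1=\lceil(1+\nu^{2/3})^2N_\nu\rceil$ and $M_2=\lceil C\nu^{-4/3}\rceil$.
>
> **Step 2.** Set $u_0=e$ and $y_0=y_1=(Be-\rho^2e)/(1-\rho^2)$. For $t\ge1$, compute
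> $$u_t=\mathcal P_G(y_t),\qquad y_{t+1}=Bu_t+\rho^2(y_{t-1}-u_{t-1}).$$

Boost is of Frank–Wolfe type (see [6], [7]). Step 2 resembles error feedback in gradient compression [13], with a damped residual and a delay of two steps.

## III. Specialized Data Models and Examples

**Assumption 1.** There is a symmetric matrix $\bar B$ with $\bar B\bar x=\bar x$ and all other eigenvalues in $[-\rho,\rho]$, and a number $\eta\in(0,1]$, such that
$$|(u'-\bar x)^T(B-\bar B)u|\le\eta\,(\|u'-\bar x\|+\eta)\qquad\text{for all }u,u'\in\mathrm{Range}(G).$$

By linearity, the bound extends to $u$ in the convex hull of the range. The next two examples assume $CH\le m\le n$ and are verified in Appendix A.

**Example 1 (Gaussian samples).** Write $\mathsf T_q(2\lambda/\gamma-1)/\theta=\sum_{j=0}^q a_j\lambda^j$. Let $V_1,\dots,V_q$ be the uncentered sample covariances of disjoint batches of $\lfloor m/q\rfloor$ samples. Put
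$$\bar B=\sum_ja_j\bar V^j,\qquad B=\sum_ja_jV_j\cdots V_1,$$
where the empty product is $I$. With probability $1-e^{-\Omega(H)}$, the inequality in Assumption 1 holds with $\eta=C\sqrt{Hn^{q-1}/m^q}$.

**Example 2 (The perturbation model of [1]).** Let $V=\bar V+E$, where $E$ satisfies [1, Assumption 2]. For $q=1$ and $B=(2V-\gamma I)/(2-\gamma)$, the inequality holds with $\eta=C\sqrt{H/m}$.

## IV. Main Results

Our main result is the following lower bound, proved in Appendix D.

**Theorem 1.** Fix $\gamma,\tau\in(0,1)$, $q\ge1$, $\nu\in(0,1-\tau]$ and an integer $T\ge0$. Let $n\to\infty$ with
$$m\to\infty,\qquad m^{q+1}/n^q\to0,\qquad k\log(Lr)/\log n\to\infty.\tag{2}$$
For every sequence of algorithms making at most $T$ projections, there are instances on which, with probability $1-o(1)$, the error is at least
$$c_0\,\rho^{(T-N_\nu)_+}.$$

Thus the error stays bounded away from zero for $N_\nu$ projections, and afterwards decays no faster than geometrically with ratio $\rho$.

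The proof rests on two lemmas. The first constructs a chain of decoys, each of which looks exactly like the eigenvector to polynomials of degree $q$ applied to its predecessors. It is proved in Appendix B.

**Lemma 1.** Let $a\in(0,\gamma/2]$, $\nu\in(0,1-\tau]$ and $T\geq 0$. Put $\theta_a=\mathsf T_q\big(\frac{2-a-\gamma}{\gamma-a}\big)$, and define $N_\nu^a$ from $\theta_a$ as in (1). There are a symmetric $D\times D$ matrix $\Lambda$ for some $D$, a unit vector $x$ with $\Lambda x=x$, and vectors $u_0,\dots,u_{T+1}$ such that the other eigenvalues of $\Lambda$ lie in $[a,\gamma]$ and:

1. $\|u_0\|=1$, $x^Tu_0=\nu$, and $0<\|u_1\|<\dots<\|u_{T+1}\|<1$;
2. $(u_t-x)^T\Lambda^ju_s=0$ whenever $s<t$ and $0\le j\le q$;
3. $1-x^Tu_{T+1}\ge c_1\theta_a^{-2(T-N_\nu^a)_+}$.

The second lemma, proved in Appendix C, shows that the samples reveal no direction that these polynomials miss.

**Lemma 2.** Fix a positive semidefinite $\Gamma\in\mathbb R^{D\times D}$ and a nonzero subspace $F\subseteq\mathbb R^D$. Put $\mathcal K_j=F+\Gamma F+\dots+\Gamma^jF$, and fix $d\perp\mathcal K_q$. Let $U$ be a uniformly random $n\times D$ matrix with orthonormal columns. Given $U$, let $X$ have $m$ independent $\mathcal N(0,I+U\Gamma U^T)$ rows. Let $y$, with $\|y\|\le1$, be any function of $X$, the restriction $U|_F$, and independent randomness. If $m\to\infty$ and $m^{q+1}/n^q\to0$, then $y^TUd=O_P(n^{-1/2})$.

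The next theorem, proved in Appendix E, shows that Theorem 1 is sharp.

**Theorem 2.** Suppose that Assumption 1 holds with $\eta\le\nu^{8/3}/C$. Then Step 1 of Algorithm 1 uses at most $N_\nu+C\nu^{-4/3}$ projections, and the iterates of Step 2 satisfy
$$\|u_t-\bar x\|\le C(\rho^t+\eta)\qquad\text{for all }t\ge1.$$

Let $T^*(\nu,\epsilon)$ be the least $T$ such that, for all large $n$, some algorithm with $T$ projections has error at most $\epsilon$ with probability at least $1/2$ on every instance. Combining the two theorems with Example 1 gives the following.

**Corollary 1.** Assume (2) and fix $\nu\in(0,1-\tau]$.

(a) If $m^q/(Hn^{q-1})\to\infty$, then for every fixed $\epsilon<c_0$,
$$-C\le T^*(\nu,\epsilon)-N_\nu-\frac{\log(1/\epsilon)}{\log\theta}\le C\nu^{-4/3}.$$

(b) Let $q=1$ and $m=\lceil RH\rceil$ for a sufficiently large fixed $R$. The number of projections needed to reach the statistical error $C/\sqrt R$ is
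$$\frac{\log R}{2\log\frac{2-\gamma}{\gamma}}+O(1),$$
where the $O(1)$ term does not depend on $R$.

Part (b) shows that the $O(\log(m/H))$ count of [1] has the right order. The optimal contraction factor is $\gamma/(2-\gamma)$, compared with the bound $2\gamma$ for PPower. When $q=1$ and $\gamma\to1$, both coefficients in part (a) are of order $1/(1-\gamma)$. The Lanczos method for unconstrained PCA needs only the square root of this.

If $H=n^{o(1)}$ and $m=n^\alpha$, part (a) covers every $\alpha\in(0,1)$ other than the jump points $1-1/q$. For $\gamma=0.9$, the rounded values are:

| Sample size | $q$ | Optimal factor $\rho$ | Coefficient of $\nu^{-2}$ |
|---|---|---|---|
| $0<\alpha<1/2$ | 1 | 0.818 | 4.68 |
| $1/2<\alpha<2/3$ | 2 | 0.503 | 0.55 |
| $2/3<\alpha<3/4$ | 3 | 0.275 | 0.11 |

Unlike PPower, Algorithm 1 uses the top eigenvalue and the bounds $\gamma$ and $\nu$. The lower bound holds even when these are known. It is a worst-case statement about black-box access to $G$, with $T$ fixed as $n\to\infty$.

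## V. Conclusion

We have determined the number of projections needed for generative PCA from a warm start, with sharp constants in the initial overlap and the target accuracy. Two questions remain: the behavior at the critical sample sizes, and whether the same constants are attainable when the top eigenvalue is unknown.

## Appendix A: Proofs for the Examples

Let $\mathcal M$ be an $n^{-q-1}$-net of $\mathrm{Range}(G)$ with $\log|\mathcal M|\le CH$, obtained from a net of the latent ball.

For Example 1, let $m'=\lfloor m/q\rfloor$ and $V_i=X_i^TX_i/m'$. We use three standard bounds [14], for fixed vectors $v,w$ and $t\le m'$:

- $\|X_i\|\le3\sqrt n$, except with probability $2e^{-n/2}$;
- $\|X_iv\|\le2\sqrt{m'}\|v\|$, except with probability $e^{-m'/2}$;
- $|w^T(V_i-\bar V)v|\le C\sqrt{t/m'}\,\|v\|\|w\|$, except with probability $2e^{-t}$.

The first two give $\|V_iv\|\le C\sqrt{n/m}\,\|v\|$. Now write
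$$V_j\cdots V_1-\bar V^j=\sum_{i=1}^j\bar V^{j-i}(V_i-\bar V)V_{i-1}\cdots V_1.$$
Apply the bounds conditionally on the earlier batches, with $v=V_{i-1}\cdots V_1u$, $w=\bar V^{j-i}(u'-\bar x)$ and $t=CH$. A union bound over $u,u'\in\mathcal M$ gives
$$|(u'-\bar x)^T(B-\bar B)u|\le C\sqrt{Hn^{q-1}/m^q}\,\|u'-\bar x\|.$$
In Example 2, this inequality is [1, Assumption 2] applied to the sets $\mathcal M-\bar x$ and $\mathcal M$.

In both examples $\|B-\bar B\|\le Cn^q$. Passing from the net to the whole range therefore adds at most $C/n$, which is at most $\eta^2$.

## Appendix B: Proof of Lemma 1 (The Chain of Decoys)

In this appendix, $\theta$ means $\theta_a$, and $c$ is defined from it as in (1).

**Interpolation weights.** Let $\gamma=\lambda_0>\dots>\lambda_q=a$ be the points at which $\mathsf T_q\big(\frac{2\lambda-a-\gamma}{\gamma-a}\big)$ equals $(-1)^i$. Lagrange interpolation gives weights $\ell_i$, of sign $(-1)^i$, such that
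$$p(1)=\sum_{i=0}^q\ell_ip(\lambda_i)\qquad\text{whenever }\deg p\le q.\tag{3}$$
Taking $p=1$ and then the Chebyshev polynomial gives $\sum\ell_i=1$ and $\sum|\ell_i|=\theta$. So the negative weights have total size $\ell=(\theta-1)/2=1/(c^2-1)$, and the positive weights have total size $\ell+1=c^2\ell$.

**A Gram matrix criterion.** Suppose that $0=\sigma_0\le\sigma_1\le\cdots$, that $b_t\ge\sigma_t$, and that
$$(\mu_t-\sigma_t)^2\le(b_t-\sigma_t)(\sigma_{t+1}-\sigma_t).\tag{4}$$
Then there are vectors $v_t$ with $\|v_t\|^2=b_t$ and $v_s^Tv_t=\mu_s$ for $s<t$. Indeed, by (4) we can choose pairs $f_t,g_t$, in mutually orthogonal planes, with
$$\|f_t\|^2=\sigma_{t+1}-\sigma_t,\qquad\|g_t\|^2=b_t-\sigma_t,\qquad f_t^Tg_t=\mu_t-\sigma_t.$$
Then $v_t=g_t+\sum_{s<t}f_s$ works.

We apply this twice, with $\mu_t^\pm=\pm\omega_t$, to obtain vectors $v_t^\pm$. We will arrange that
$$Q_t:=(\ell+1)b_t^++\ell b_t^-\le1+2\omega_t,\quad\text{with equality exactly when }t=0.\tag{5}$$

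**The sequences.** Put
$$N_0=(c-1)^2\frac{1-\nu^2}{\nu^2},\qquad N=(\lfloor N_0\rfloor-1)_+,\qquad S_t=\frac1{\ell(N_0-t+1)}\quad(1\le t\le N+1),$$
and let $\sigma=cS_1/(c+1)$.

*For $t=0$,* take
$$\omega_0=\frac{\nu}{1-\nu},\qquad b_0^+=\frac{1+2\omega_0}{\ell c(c+1)},\qquad b_0^-=\frac{1+2\omega_0}{\ell(c+1)}.$$
Then $Q_0=1+2\omega_0$. We have $\omega_0^2/(1+2\omega_0)=\nu^2/(1-\nu^2)$ and $S_1=\ell(c+1)^2\nu^2/(1-\nu^2)$. Hence (4) holds provided that $\sigma_1^+\ge\sigma$ and $\sigma_1^-\ge S_1-\sigma$.

*For $1\le t\le N$,* take
$$\omega_t=\sigma_t^+=b_t^+=\sigma,\qquad\sigma_t^-=S_t-\sigma,\qquad b_t^-=1/\ell-\sigma.$$
Then $Q_t=1+\sigma<1+2\omega_t$. We have $S_t\le1/\ell$ and $S_t^2=(1/\ell-S_t)(S_{t+1}-S_t)$. Hence (4) holds provided that $\sigma_{t+1}^+\ge\sigma$ and $\sigma_{t+1}^-\ge S_{t+1}-\sigma$.

*For $t>N$,* take
$$\omega_t=\theta^{2(t-N)-1}S_{N+1},\qquad\sigma_t^\pm=\frac{\omega_t}\theta,\qquad b_t^\pm=\frac{2\omega_t}{\theta\pm1}.$$
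Since $\sigma_{N+1}^\pm=S_{N+1}$, the preceding provisos are met. Both sides of (4) equal $\omega_t^2(\theta\mp1)^2/\theta^2$, and $Q_t=2\omega_t$. This proves (5).

**The vectors.** Let $\Lambda$ act as $1$ on the line through $x$, and as $\lambda_i$ on the $i$-th of $q+1$ further orthogonal blocks. Set
$$u_t=\frac1{1+\omega_t}\Big(\omega_tx\oplus\bigoplus_{i=0}^q\sqrt{|\ell_i|}\;v_t^{\,\mathrm{sign}(\ell_i)}\Big).$$
For $s<t$ and $\deg p\le q$, identity (3) gives
$$u_s^Tp(\Lambda)u_t=\frac{\omega_s\omega_tp(1)+\omega_s\sum_i\ell_ip(\lambda_i)}{(1+\omega_s)(1+\omega_t)}=\frac{\omega_s\,p(1)}{1+\omega_s}=u_s^Tp(\Lambda)x.$$
This is property 2.

Next, $x^Tu_0=\nu$ and $\|u_t\|^2=(\omega_t^2+Q_t)/(1+\omega_t)^2$. By (5), $\|u_0\|=1$ and $\|u_t\|<1$ for $t\ge1$. To make the norms increase, add to each $u_t$ with $t\geq1$ a multiple of its own new eigenvector of eigenvalue $a$. This gives property 1 and preserves property 2.

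Finally, $N_0-N\ge\min\{1,(c-1)^2\tau\}$, so $S_{N+1}\le C$. Also $\sigma\le S_{N+1}$ and $N\ge N_\nu^a-C$. Hence $\omega_{T+1}\le C\theta^{2(T-N_\nu^a)_+}$, with $C$ uniform over $a\in(0,\gamma/2]$. Property 3 follows because $1-x^Tu_{T+1}=1/(1+\omega_{T+1})$. ∎

## Appendix C: Proof of Lemma 2 (Directions Hidden from the Data)

We use the Krylov reduction of a Wishart matrix to band form, as in [15], together with two facts.

**Fact 1 (Bartlett decomposition).** Let $W\sim\mathrm{Wishart}(m,\Sigma)$ and $p^T\Sigma p>0$. Put $h=Wp/\sqrt{p^TWp}$ and $\Sigma'=\Sigma-\Sigma pp^T\Sigma/(p^T\Sigma p)$. Then
$$h=\chi\,\frac{\Sigma p}{\sqrt{p^T\Sigma p}}+z,$$
where $\chi^2\sim\chi_m^2$, $z\sim\mathcal N(0,\Sigma')$ and $W-hh^T\sim\mathrm{Wishart}(m-1,\Sigma')$ are independent.

To see this, write $W=Y^TY$, regress the rows of $Y$ on $Yp$, and rotate $\mathbb R^m$ so that $Yp$ lies along the first axis.

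**Fact 2.** Let $v\in\mathcal S^{n'-1}$ have density proportional to $\exp(v^TMv/2)$, where $M\succeq0$ has rank at most $m$ and $\|M\|<n'-m$. Then $\mathbb E\,vv^T\preceq(n'-m-\|M\|)^{-1}I$.

*Proof.* Take $M=\mathrm{diag}(\mu_i)$. By symmetry, $\mathbb E\,vv^T$ is diagonal. The function $(v_i\partial_j-v_j\partial_i)(v_iv_je^{v^TMv/2})$ integrates to zero over the sphere, so
$$\mathbb E[v_i^2-v_j^2]=(\mu_i-\mu_j)\,\mathbb E[v_i^2v_j^2].$$
Summing over $n'-m$ indices $j$ with $\mu_j=0$ gives $(n'-m)\mathbb Ev_i^2\le1+\mu_i\mathbb Ev_i^2$. ∎

**Step 1: Revealing a Krylov basis.** Since $W_1=X^TX$ is sufficient, we may regard $y$ as a randomized function of $(W_1,U|_F)$. Let $f=\dim F$ and $N=qf$. Let $p_1,\dots,p_f$ be the image under $U$ of an orthonormal basis of $F$. Write $P_i$ for the orthogonal projector onto $\{p_1,\dots,p_{i-1}\}^\perp$. For $i=1,\dots,N$, define
$$h_i=\frac{W_ip_i}{\sqrt{p_i^TW_ip_i}},\qquad W_{i+1}=W_i-h_ih_i^T,\qquad p_{i+f}=\frac{P_{i+f}h_i}{\|P_{i+f}h_i\|}.$$
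Put $\pi_i=U^Tp_i$ and $\Pi_i=[\pi_1,\dots,\pi_{i-1}]$.

By Fact 1, given $U,h_1,\dots,h_{i-1}$, the matrix $W_i$ is $\mathrm{Wishart}(m-i+1,\Sigma_i)$. Here $\Sigma_i$ is the covariance of a sample conditioned on its inner products with $p_1,\dots,p_{i-1}$. The Schur complement formula gives
$$\Sigma_i=P_i+P_iU\Gamma_iU^TP_i,\qquad\Gamma_i=\Gamma-\Gamma\Pi_i(I+\Pi_i^T\Gamma\Pi_i)^{-1}\Pi_i^T\Gamma,\tag{6}$$
and $0\preceq\Gamma_i\preceq\Gamma$.

**Step 2: The basis is nearly orthogonal to $Ud$.** Call $j=\lfloor(i-1)/f\rfloor$ the level of the index $i$. We claim that, for $i\le N+f$,
$$\|\pi_i\|=O_P\big((m/n)^{j/2}+n^{-1/2}\big),\qquad\mathrm{dist}(\pi_i,\mathcal K_j)=O_P(n^{-1/2}).\tag{7}$$
This is clear at level $0$. Suppose it holds for all indices below $i+f$. By Fact 1 and (6),
$$P_{i+f}h_i=\chi_i'\,P_{i+f}U\Gamma_i\pi_i+z_i',\qquad\chi_i'=O_P(\sqrt m).$$
Conditionally on $U$ and the earlier steps, $z_i'$ is a centered Gaussian vector with covariance between $P_{i+f}$ and $(1+\|\Gamma\|)P_{i+f}$. Hence $U^Tz_i'=O_P(1)$. Since $m=o(n)$, we also have $\|P_{i+f}h_i\|\ge\sqrt n/2$ with probability $1-o(1)$. Therefore
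$$\pi_{i+f}=\zeta_i\Big(I-\sum_{l<i+f}\pi_l\pi_l^T\Big)\Gamma_i\pi_i+O_P(n^{-1/2}),$$
for a scalar $\zeta_i=O_P(\sqrt{m/n})$.

The matrix in parentheses is $U^TP_{i+f}U$, which has norm at most one. This gives the first bound in (7) for $i+f$. By (6), the vector multiplying $\zeta_i$ is a combination, with bounded coefficients, of the $\Gamma\pi_l$ with $l\le i$ and the $\pi_l$ with $l<i+f$. Each is within $O_P(n^{-1/2})$ of $\mathcal K_{j+1}$, which gives the second bound.

Let $P=P_{N+f+1}$, and let $E$ be its range. All levels are at most $q$ and $d\perp\mathcal K_q$, so
$$\|(I-P)Ud\|=O_P(n^{-1/2}).\tag{8}$$

**Step 3: Decoupling the remaining samples.** Let $\mathcal F$ be generated by all the $p_i$, $\pi_i$ and $h_i$. Then $y$ is a randomized function of $(\mathcal F,W_{N+1})$. Given $(U,\mathcal F)$, replace the covariance $\Sigma_{N+1}$ in the law of $W_{N+1}$ by
$$\Sigma^\circ=P_{N+1}+PU\Gamma_{N+1}U^TP.$$
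By (7) at level $q$,
$$\|\Sigma_{N+1}-\Sigma^\circ\|_{\mathrm F}^2\le4\|\Gamma\|^2\sum_{i=N+1}^{N+f}\|\pi_i\|^2=O_P\big((m/n)^q+1/n\big)=o_P(1/m).$$
Both covariances dominate the identity on their common support. The Kullback–Leibler divergence per sample is therefore at most this squared norm. By Pinsker's inequality and bounded convergence, the replacement changes the joint law by $o(1)$ in total variation. We work under the new law from now on.

**Step 4: The remaining samples.** The construction is equivariant under orthogonal maps of $\mathbb R^n$, and those acting only on $E$ fix all the $p_i$ and $h_i$. So, given $\mathcal F$, the law of $PU$ is invariant under orthogonal maps of $E$. Its Gram matrix $U^TPU$ is $\mathcal F$-measurable. Thus $PU$ is a uniformly random orthonormal frame in $E$ multiplied by $(U^TPU)^{1/2}$.

After an $\mathcal F$-measurable rotation of this frame, we may write
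$$PU\Gamma_{N+1}U^TP=\sum_{j=1}^D\beta_jv_jv_j^T,\qquad PUd=\sum_{j=1}^Dd_jv_j.$$
Here $(v_j)$ is a uniform frame given $\mathcal F$. The coefficients are $\mathcal F$-measurable, with $0\le\beta_j\le\|\Gamma\|$ and $|d_j|\le\|d\|$.

Let $X'$ hold the $E$-components of samples generating $W_{N+1}$. Their other components are independent noise. Condition on $\mathcal F$, $X'$, all independent randomness, and the $v_l$ with $l\ne j$. Then $y$ is fixed, and $v_j$ has density proportional to
$$\exp\Big(\frac{\beta_j}{2(1+\beta_j)}\|X'v_j\|^2\Big)$$
on a sphere of dimension $n-O(1)$.

The matrix $X'$ is a standard Gaussian matrix plus $D$ rank-one terms of norm $O_P(\sqrt m)$, so $\|X'\|^2\le(1+o_P(1))n$. Also $\beta_j/(1+\beta_j)\le\|\Gamma\|/(1+\|\Gamma\|)<1$. Fact 2 and Markov's inequality give $y^Tv_j=O_P(n^{-1/2})$. Summing over $j$ and adding (8) completes the proof. ∎

## Appendix D: Proof of Theorem 1 (Lower Bound)

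Take the objects of Lemma 1, with $a$ so small that
$$\theta_a^{-(T-N_\nu^a)_+}\ge\tfrac12\rho^{(T-N_\nu)_+}.$$
This is possible by continuity, and the objects do not depend on $n$. We construct a random instance on which the algorithm fails with probability $1-o(1)$. Averaging then yields a fixed instance.

**The covariance.** Write $\mathbb R^n=\mathbb R^{n-2}\oplus\mathrm{span}(o,o')$, with $o,o'$ orthonormal. Let $U$ be a uniformly random orthonormal $D$-frame in $\mathbb R^{n-2}$. Set
$$\bar V=aI+U(\Lambda-aI)U^T,\qquad\bar x=Ux,\qquad w^{(0)}=Uu_0.$$

**The atoms.** Choose integers $s_n\to\infty$ with $s_n^2\le n-2$ and $s_n\log n=o(k\log(Lr))$. Let $\mathcal C$ be the set of vectors in $\mathbb R^{n-2}$ with exactly $s_n$ nonzero entries, each equal to $\pm s_n^{-1/2}$. For $y\in\mathbb R^{n-2}$,
$$\psi(y):=\max_{g\in\mathcal C}y^Tg\ge\sqrt{s_n/(2n)}\,\|y\|.\tag{9}$$
Indeed, if $b$ is the sum of the $s_n$ largest absolute entries of $y$, then $\psi(y)=b/\sqrt{s_n}$ and $\|y\|^2\le b^2+n(b/s_n)^2\le2nb^2/s_n^2$.

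Fix $\xi_1>\dots>\xi_T>0$ so small that the intervals $[\|u_t\|-\xi_t,\|u_t\|+\xi_t]$ are disjoint subsets of $(0,1)$. Define groups of unit vectors, called atoms. Group $0$ is $\{w^{(0)}\}$ and group $T+1$ is $\{\bar x\}$. For $1\le t\le T$, group $t$ consists of
$$Uu_t+\xi_tg\pm\sqrt{1-\|Uu_t+\xi_tg\|^2}\;o',\qquad g\in\mathcal C.$$
For large $n$, there are at most $2+2T(2n)^{s_n}\le(Lr)^{k/8}$ atoms.

**The generative model.** By a volume bound, $B_2^k(r)$ contains at least $(Lr/\pi-1/2)^k\ge(Lr)^{k/2}$ disjoint open balls of radius $\pi/(2L)$. Assign the atoms, indexed by their group, $g$ and sign, to distinct balls uniformly at random and independently of everything else. On the ball with center $z_w$ assigned to the atom $w$, put
$$G(z)=o\cos\phi+w\sin\phi,\qquad\phi=\pi/2-L\|z-z_w\|.$$
Elsewhere put $G=o$. This map is $L$-Lipschitz, and its range is the union of the quarter circles from $o$ to the atoms.

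Given $y$, the oracle selects an atom maximizing $y^Tw$, breaking ties by a fixed order that lists earlier groups first. It returns a best point on that atom's arc, with a preimage on a fixed ray of its ball. Since $\sin\phi\ge0$, this is an exact projection.

**A reference run.** Let $G_t$ be the model obtained by keeping only groups $0,\dots,t$. We may assume that the algorithm makes exactly $T$ projections. In the reference run, the $t$-th projection, and the evaluations that follow it before the next projection, are answered using $G_t$. Evaluations before the first projection use $G_0$. We show that the real run agrees with the reference run with probability $1-o(1)$.

*Evaluations.* Given the reference run through stage $t$ and the positions of groups $0,\dots,t$, the later atoms occupy uniformly random free balls. Each evaluation hits one with probability at most $2(Lr)^{-3k/8}$. The total probability of a hit is at most $2(T+1)(Lr)^{-k/8}=o(1)$.

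*Projections.* Let $y$ be the $t$-th reference query, and let $y^\circ$ be its component in $\mathbb R^{n-2}$. It is a function of the samples, $Uu_0,\dots,Uu_{t-1}$, and independent randomness. Apply Lemma 2 in $\mathbb R^{n-2}$ to the samples divided by $\sqrt a$, with $\Gamma=\Lambda/a-I$ and $F=\mathrm{span}(u_0,\dots,u_{t-1})$. By property 2 of Lemma 1,
$$|(y^\circ)^TU(u_{t'}-x)|\le O_P(n^{-1/2})\,\|y^\circ\|\qquad\text{for all }t'\ge t.\tag{10}$$
The maximum of $y^Tw$ over group $t$ is at least
$$(y^\circ)^TUu_t+\xi_t\psi(y^\circ)+|y^To'|\sqrt{1-(\|u_t\|+\xi_t)^2}.$$
The maximum over a group $t'>t$ is at most
$$(y^\circ)^TUu_{t'}+\xi_{t'}\psi(y^\circ)+|y^To'|\sqrt{1-(\|u_{t'}\|-\xi_{t'})^2},$$
where for group $T+1$ we read $x$ for $u_{t'}$ and $0$ for $\xi_{t'}$.

The last terms favor group $t$, by the choice of the intervals. By (9), the middle terms favor it by at least $(\xi_t-\xi_{t'})\sqrt{s_n/(2n)}\,\|y^\circ\|$. Since $s_n\to\infty$, (10) shows that this covers the difference of the first terms with probability $1-o(1)$. On that event, $G$ and $G_t$ give the same answer. A union bound over the finitely many pairs $t<t'$ shows that the two runs agree.

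**The error.** Let $d=x-u_{T+1}$ and $\Delta=x^Td$. Since $\|u_{T+1}\|\le1$, we have $\|d\|^2\le2\Delta$. Lemma 2 with $F=\mathrm{span}(u_0,\dots,u_T)$ shows that the reference output satisfies $\hat v^TUd=o_P(1)$. Hence
$$\|\bar x\pm\hat v\|\ge\frac{(\bar x\pm\hat v)^TUd}{\|d\|}\ge\sqrt{\Delta/2}-o_P(1).$$
Property 3 of Lemma 1 and the choice of $a$ complete the proof. ∎

## Appendix E: Proof of Theorem 2 (Matching Upper Bound)

Let $P=I-\bar x\bar x^T$. The only property of the projection that we use is
$$y^T(\mathcal P_G(y)-\bar x)\ge0,\tag{11}$$
which holds because the range lies on the sphere and contains $\bar x$.

### A. Analysis of Step 1

Let $e$ lie in the convex hull of the range, with $\bar x^Te\ge\nu'>0$. We claim that
$$1-\bar x^T\mathrm{Boost}(e,M)\le\frac{c-1+5c\eta M}{\nu'\sqrt M}.\tag{12}$$

Put $\bar A=(I-\bar B)/(1+\rho)$ and $z=\sum_{t=1}^Mu_t$. Then $\bar A\bar x=0$, and the other eigenvalues of $\bar A$ lie in $[c^{-2},1]$. Sum (11) over the $M$ queries and replace $A$ by $\bar A$. By Assumption 1, the replacement costs at most $3\eta\sum_t\big(c\sqrt M+c(t-1)\big)\le5c\eta M^2$. Thus
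$$0\le\sqrt M\,e^T(I-c\bar A)(z-M\bar x)-(c-1)\sum_{s<t}u_s^T\bar Au_t+5c\eta M^2.$$

For $\lambda\in[c^{-2},1]$ we have $|1-c\lambda|\le(c-1)\sqrt\lambda$, because $\lambda^{-1/2}-c\lambda^{1/2}$ decreases from $c-1$ to $1-c$. Hence
$$\sqrt M\,e^T(I-c\bar A)Pz\le(c-1)\sqrt{M\,z^T\bar Az}\le\tfrac{c-1}2\,(M+z^T\bar Az).$$
Also, $\sum_{s<t}u_s^T\bar Au_t\ge\frac12(z^T\bar Az-M)$. The terms in $z^T\bar Az$ cancel, leaving
$$\sqrt M\,(\bar x^Te)(M-\bar x^Tz)\le(c-1)M+5c\eta M^2.$$
This proves (12).

Let $\xi=\nu^{2/3}$, and let $\delta=\delta(\rho)>0$ be the small constant chosen below. For the first call,
$$\frac{c-1}{\nu\sqrt{M_1}}\le\frac1{1+\xi}\le1-\frac\xi2,$$
and the noise term in (12) is at most $C\eta/\nu^2\le\xi/4$. So its output has overlap at least $\xi/4$.

For the second call, take $M_2=\lceil(16(c-1)/(\xi\delta^2))^2\rceil$. Its output $e$ satisfies $1-\bar x^Te\le\delta^2/4+C\eta/\xi^2\le\delta^2/2$, and hence $\|e-\bar x\|\le\delta$. Finally, $M_1+M_2\le N_\nu+C\nu^{-4/3}$.

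### B. Analysis of Step 2

Set $u_s=e$ for all $s\le0$. The recursion and its initial values give
$$y_t=\sum_{j\ge0}\rho^{2j}\big(Bu_{t-1-2j}-\rho^2u_{t-2-2j}\big).$$
Let $\bar y_t$ be the same sum with $\bar B$ in place of $B$. Put
$$\epsilon_t=1-\bar x^Tu_t,\qquad\delta_t=\|u_t-\bar x\|,\qquad\beta_t=\sum_{j\ge0}\rho^{2j}\epsilon_{t-1-2j},\qquad\eta'=\frac{\eta}{1-\rho^2}.$$
Then $\bar x^T\bar y_t\ge1-\beta_t$, and $\epsilon_t=\delta_t^2/2$ for $t\ge1$.

**A potential.** On $\bar x^\perp\oplus\bar x^\perp$, consider the Halmos dilation [16]
$$J=\begin{pmatrix}\bar B&(\rho^2I-\bar B^2)^{1/2}\\(\rho^2I-\bar B^2)^{1/2}&-\bar B\end{pmatrix}.$$
It is symmetric and satisfies $J^2=\rho^2I$. Let $d_t=(Pu_t,0)$, and define
$$z_0=\frac{(J-\rho^2I)d_0}{1-\rho^2},\qquad z_{t+1}=J(d_t-z_t)\quad(t\ge0).$$
Then $z_1=z_0$, and $z_{t+1}=Jd_t+\rho^2(z_{t-1}-d_{t-1})$ for $t\ge1$. So the first block of $z_t$ is $P\bar y_t$. With $R_t=\|z_t\|$, we have
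$$R_{t+1}=\rho\|d_t-z_t\|,\qquad R_1\le\frac{\rho\delta}{1-\rho}.$$

**One step.** For $t\ge1$, (11) and Assumption 1 give
$$z_t^Td_t\ge(1-\beta_t)\delta_t^2/2-\eta'(\delta_t+\eta').\tag{13}$$
Suppose that $\beta_t\le1/2$. Since $\|d_t\|\le\delta_t$, (13) implies $\delta_t^2\le4(R_t+\eta')\delta_t+4\eta'^2$, and hence
$$\delta_t\le4R_t+5\eta'.\tag{14}$$
Using (13) again, and then (14),
$$\|d_t-z_t\|^2\le R_t^2+\beta_t\delta_t^2+2\eta'(\delta_t+\eta')\le(1+16\beta_t)(R_t+4\eta')^2.$$
Therefore
$$R_{t+1}\le\rho(1+8\beta_t)(R_t+4\eta').\tag{15}$$

**A preliminary rate.** Let $\rho_1=(1+\rho)/2$. We show by induction that $\beta_t\le(1-\rho)/16$, which makes the factor in (15) at most $\rho_1$. Suppose this holds for all positive indices below $t$. Then (14) and (15) give
$$\delta_s\le C(\rho_1^s\delta+\eta)\qquad(1\le s<t).\tag{16}$$
Hence $\beta_t\le C(\delta+\eta)^2$. This closes the induction once $\delta$ and $\eta$ are small in terms of $\rho$. Thus (16) holds for all $s\ge1$.

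**The sharp rate.** By (16), $\sum_{s=1}^t\beta_s\le C(1+\eta^2t)$. Iterating (15) now gives
$$R_{t+1}\le R_1\rho^te^{C(1+\eta^2t)}+\frac{4\eta'}{1-\rho_1}.$$
For $t\le\eta^{-2}$, this and (14) give $\delta_t\le C(\rho^t+\eta)$. For $t>\eta^{-2}$, we have $\rho_1^t\le C/t\le C\eta$, so (16) gives the same bound. ∎
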